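\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Optimal Control Law for a Vehicle Approaching a
Traffic Light}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a vehicle with double integrator dynamics and bounded
speed and acceleration, which must cover a given distance while minimizing a
positively weighted sum of travel time and integrated squared acceleration.
Meng and Cassandras showed that, when the arrival time and speed are free, the
optimal acceleration is a saturated linear ramp whose slope is determined by
the arrival speed. Their proof uses the minimum principle with state
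constraints. We prove the same theorem from one elementary integral inequality
and one derivative, with no multipliers, jump conditions or transversality
conditions. The inequality also yields their control laws for a fixed arrival
time.
\end{abstract}

\section{Introduction}

A vehicle that knows the timing of the traffic light ahead can adjust its
speed so as to cross on green, and so avoid the time and fuel lost in a stop.
Since its plan may have to be revised on the road, it is useful to know the
form of the optimal acceleration in advance.

Meng and Cassandras \cite{mc18} determined this form for the Economical
Arrival and Departure (ECO-AND) problem; see \cite{mc22} for a journal
version. Their main result, \cite[Theorem~1]{mc18}, gives the optimal control
when the arrival time is free, and two companion theorems treat a prescribed
arrival time. All three are proved in \cite{mc18} by the direct adjoining form
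of the minimum principle \cite{hsv}. Several intersections are handled in
\cite{mc19}, again with costates and multipliers. In \cite{zc}, the same
objective is studied at a signal-free intersection, where constrained and
unconstrained arcs are joined by means of jump conditions. For a fixed arrival
time, criteria for the activation of each constraint are obtained in
\cite{mm}. The recent work \cite{tbm} gives closed-form switching times for
that problem, taking the possible sequences of arcs from \cite{mc22} and
\cite{mm}.

Here we give an elementary proof of the main theorem of \cite{mc18}. The
original proof is long because of the speed bounds. One first shows that the
vehicle never brakes, then excludes arcs at the minimum speed, excludes a jump
of the costate at the maximum speed, and determines the multipliers and the
terminal costate. We avoid all these steps by making a single variation, along
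the segment from the optimal control to a ramp of the claimed form. The whole
segment satisfies the speed and acceleration bounds by convexity, and the
terminal condition is restored by letting the arrival time move. The cost then
decreases unless the two controls coincide. The contributions are the
following.

\begin{itemize}
\item A complete proof of \cite[Theorem~1]{mc18}, for measurable controls and
arbitrary positive weights. It consists of Lemma~\ref{L} and the proof of
Theorem~\ref{free}, and its most advanced tool is the implicit function
theorem in two real variables.

\item A derivation of both fixed terminal time laws,
\cite[Theorems~4 and~5]{mc18}, from the same lemma.

\item As a supplement, for positive weights and a positive minimum speed, a
proof of two facts that \cite{mc18} uses: the free terminal time solution is
unique, and if it arrives on red, only the two ends of that red interval need
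to be examined.
\end{itemize}

The shape of the ramp is due to \cite{mc18}, and the tools we use are
classical. Lemma~\ref{L} is an instance of the variational inequality that
characterizes projections onto convex sets \cite{bc}, and it is checked in the
manner of Mangasarian's sufficiency argument \cite{man}. Truncated piecewise
linear functions arise as minimum norm solutions in constrained interpolation
\cite{mssw}. Projections are applied in \cite{bbk} to the double integrator
with a fixed horizon and bounded acceleration. Differentiating a hitting time
is a standard step in perturbation analysis \cite{cwpy}. We are not aware of
an earlier proof of the theorem that combines these ideas, and no result from
these references is needed below.

Section~\ref{s2} sets up the problem. Section~\ref{s3} treats the free and
then the fixed terminal time. Section~\ref{s4} checks the formulas against
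examples from \cite{mc18}, and Section~\ref{s5} concludes.

\section{Problem Formulation}\label{s2}

We measure time from the initial instant, so that $t_0=0$ in the notation of
\cite{mc18}. Position, speed and acceleration obey $\dot x=v$ and $\dot v=u$,
with $x(0)=0$ and $v(0)=v_0$. Writing $z^+=\max\{z,0\}$, the motion produced
by a control $u$ is
\begin{align}
v_u(r)&=v_0+\int_0^r u(t)\,dt,\label{v}\\
x_u(r)&=v_0r+\int_0^\infty (r-t)^+u(t)\,dt.\label{x}
\end{align}
The light is at distance $l>0$. The data satisfy $u_{\min}<0<u_{\max}$,
$0\le v_{\min}\le v_0\le v_{\max}$ and $v_{\max}>0$. A measurable control is
\emph{admissible} if
\[
u_{\min}\le u\le u_{\max},\qquad v_{\min}\le v_u\le v_{\max}.
\]
By (\ref{v}), the admissible controls form a convex set. A control given on a
bounded interval is extended by zero, which preserves admissibility. Controls
that agree almost everywhere are identified.

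A pair $(u,t_p)$ is \emph{feasible} if $u$ is admissible on $[0,t_p]$ and
$x_u(t_p)=l$. Given weights $\rho_t,\rho_u\ge0$, its cost is
\[
J(u,t_p)=\rho_t t_p+\rho_u\int_0^{t_p}u^2(t)\,dt,
\]
and the integral is called its energy. Let $G\subset\mathbb{R}$ be the closed
set of times at which the light is green.

\begin{problem}[ECO-AND]\label{P1}
Minimize $J$ over the feasible pairs with $t_p\in G$.
\end{problem}

In \cite{mc18}, the signal is periodic and the weights are normalized in a
particular way. We need neither assumption.

\section{Main Results}\label{s3}

As in \cite{mc18}, we first ignore the light and afterwards prescribe the
arrival time. On a horizon $[0,S]$, write
$\langle f,g\rangle=\int_0^S fg\,dt$ and $\|f\|^2=\langle f,f\rangle$. The
\emph{saturation time} of a control is the first time in $[0,S]$ at which its
speed equals $v_{\max}$, or $S$ if there is no such time. Both steps rest on
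one lemma.

\begin{lemma}\label{L}
Given $S>0$ and $c\ge0$, let $s$ be the largest number in $[0,S]$ for which
the ramp
\[
w(t)=\min\{u_{\max},\,c(s-t)^+\}
\]
satisfies $v_w(S)\le v_{\max}$. Then $w$ is admissible, its saturation time is
$s$ if $c>0$, and every admissible $u$ satisfies
\begin{equation}
\langle w,w-u\rangle\le c\,[x_w(S)-x_u(S)].\label{key}
\end{equation}
\end{lemma}

Appendix~\ref{aL} contains the short verification.

\subsection{Free Terminal Time Optimal Control Problem}

\begin{problem}[Free terminal time]\label{P2}
Minimize $J$ over all feasible pairs.
\end{problem}

The following is the main theorem of \cite{mc18}.

\begin{theorem}\label{free}
Suppose that $\rho_t,\rho_u>0$ and that $(u^*,t_p^*)$ solves
Problem~\ref{P2}, with position $x^*$, speed $v^*$ and saturation time $\tau$
on $[0,t_p^*]$. Then $v^*(t_p^*)>0$, and on $[0,t_p^*]$
\begin{equation}
u^*(t)=\arg\min_{0\le u\le u_{\max}}
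\Big[\rho_uu^2+\frac{\rho_t}{v^*(t_p^*)}(t-\tau)u\Big].\label{law}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $S=t_p^*$ and $V=v^*(S)$. If $V$ were zero, holding the speed constant
from a time at which $v^*$ is largest would give an earlier arrival with no
more energy. So $V>0$. Let $w$ be the ramp of Lemma~\ref{L} with
$c=\rho_t/(2\rho_uV)$, and put $d=x_w(S)-l$.

For $0\le\varepsilon\le1$, the control
$u_\varepsilon=u^*+\varepsilon(w-u^*)$ is admissible and vanishes after $S$.
Its position $x^*(t)+\varepsilon[x_w(t)-x^*(t)]$ is a $C^1$ function of
$(t,\varepsilon)$. At $(S,0)$, this function has value $l$ and partial
derivatives $V$ and $d$. By the implicit function theorem, for small
$\varepsilon$ the vehicle reaches $l$ at a time
$S_\varepsilon=S-\varepsilon d/V+o(\varepsilon)$. Optimality gives
\begin{align*}
0&\le J(u_\varepsilon,S_\varepsilon)-J(u^*,S)\\
&\le\rho_t(S_\varepsilon-S)+\rho_u\big(\|u_\varepsilon\|^2-\|u^*\|^2\big)\\
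&=2\rho_u\varepsilon\,\big[\langle u^*,w-u^*\rangle-cd\big]+o(\varepsilon).
\end{align*}
Letting $\varepsilon\downarrow0$ and then using (\ref{key}), we obtain
\[
\langle u^*,w-u^*\rangle\ge cd\ge\langle w,w-u^*\rangle .
\]
Hence $\|w-u^*\|^2\le0$, so $u^*=w$ and $s=\tau$. That is,
\begin{equation}
u^*(t)=\min\{u_{\max},\,c(\tau-t)^+\}.\label{ramp}
\end{equation}
This is (\ref{law}), because the bracket there equals
$\rho_u[u-c(\tau-t)]^2$ up to a term independent of $u$.
\end{IEEEproof}

When one weight vanishes, no variation is needed. Let $\bar u$ be the control
with speed $\bar v(t)=\min\{v_0+u_{\max}t,\,v_{\max}\}$. Every admissible $u$
has $v_u\le\bar v$.

\begin{corollary}
If $\rho_t=0<\rho_u$, every solution of Problem~\ref{P2} has $u^*=0$.
\end{corollary}

\begin{corollary}
If $\rho_u=0<\rho_t$, every solution of Problem~\ref{P2} has $u^*=\bar u$ on
$[0,t_p^*]$.
\end{corollary}

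For the first corollary, the infimum of the energy is zero: the vehicle can
cruise, after an arbitrarily small push if $v_0=0$. For the second, if
$v^*\ne\bar v$ somewhere on $[0,t_p^*]$, then $x_{\bar u}(t_p^*)>l$, so
$\bar u$ arrives earlier.

\begin{remark}
By (\ref{x}), inequality (\ref{key}) says that $w$ is the admissible control
nearest in $L^2[0,S]$ to the linear function $c(S-t)$. The acceleration bound
truncates this function, and the speed bound moves its zero from $S$ back to
$s$. The function $-2\rho_uc(\tau-t)^+$ is the speed costate found in
\cite{mc18}, but we never need to know that a costate exists. The absence of
braking, the continuity of $u^*$ and the order of the three phases (full
acceleration, decreasing acceleration, cruising) are all read off from
(\ref{ramp}).
\end{remark}

\subsection{Fixed Terminal Time Optimal Control Problem}

\begin{problem}[Fixed terminal time]\label{P3}
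Given $S>0$, minimize $\|u\|^2$ over the admissible controls on $[0,S]$ with
$x_u(S)=l$.
\end{problem}

Every admissible speed lies between
$\underline v(t)=\max\{v_0+u_{\min}t,\,v_{\min}\}$ and $\bar v(t)$. Let
$\underline l$ and $\bar l$ be the integrals of these two functions over
$[0,S]$. Feasibility requires $\underline l\le l\le\bar l$. If
$l=\underline l$ or $l=\bar l$, the only feasible speed is $\underline v$ or
$\bar v$, respectively. If $l=v_0S$, the solution is $u^*=0$. In these three
cases the formulas of \cite[Theorems~4 and~5]{mc18} have a zero denominator.
Two cases remain.

\subsubsection{Acceleration}

Since $v^*\ge v_0$ and $v^*(t_p^*)>0$ in Theorem~\ref{free}, any $S$ earlier
than the free optimal arrival time satisfies $v_0S<l$. This applies in
particular to the end of the preceding green interval.

\begin{theorem}\label{acc}
If $v_0S<l<\bar l$, Problem~\ref{P3} has a unique solution $u^*$. It is
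continuous, and with $u_0=u^*(0)$, speed $v^*$ and saturation time $\tau$,
\begin{equation}
u^*(t)=\arg\min_{0\le u\le u_{\max}}
\Big[u^2+\frac{u_0^2\,(t-\tau)\,u}{v_0-v^*(S)+\tau u_0}\Big].\label{law2}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Write $w_c$ for the ramp of Lemma~\ref{L}, and $X(c)=x_{w_c}(S)$. Adding
(\ref{key}) for $(w,u)=(w_c,w_b)$ and for $(w,u)=(w_b,w_c)$ gives
\begin{align*}
\|w_c-w_b\|^2&\le(c-b)[X(c)-X(b)]\\
&\le|c-b|(v_{\max}-v_{\min})S,
\end{align*}
so $X$ is continuous by (\ref{x}). We have $X(0)=v_0S<l$. Taking $u=\bar u$ in
(\ref{key}) gives $c[\bar l-X(c)]\le u_{\max}^2S$, so $X(c)>l$ for large $c$.
Choose $c>0$ with $X(c)=l$. For every admissible $u$ with $x_u(S)=l$,
(\ref{key}) now reads $\langle w_c,u-w_c\rangle\ge0$, whence
\[
\|u\|^2\ge\|w_c\|^2+\|u-w_c\|^2 .
\]
Thus $u^*=w_c$ is the unique solution, and $u_0>0$ because $l>v_0S$. Over
$[0,\tau]$, the region between the level $u_0$ and the graph of $u^*$ is a
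right triangle with legs $u_0$ and $u_0/c$. Therefore
\[
v_0-v^*(S)+\tau u_0=\int_0^\tau(u_0-u^*)\,dt=\frac{u_0^2}{2c}.
\]
So the bracket in (\ref{law2}) is $u^2+2c(t-\tau)u$, whose minimizer on
$[0,u_{\max}]$ is $w_c(t)$.
\end{IEEEproof}

\subsubsection{Deceleration}

Here $\tau$ denotes the first time at which $v^*=v_{\min}$, or $S$ if there is
none. The statement of \cite[Theorem~5]{mc18} prints $v_{\max}$ at this point,
but its proof uses $v_{\min}$.

\begin{theorem}\label{dec}
If $\underline l<l<v_0S$, Problem~\ref{P3} has a unique solution $u^*$. It is
continuous, and with $u_0=u^*(0)$,
\[
u^*(t)=\arg\min_{u_{\min}\le u\le0}
\Big[u^2+\frac{u_0^2\,(\tau-t)\,u}{v^*(S)-v_0-\tau u_0}\Big].
\]
\end{theorem}

\begin{IEEEproof}
The proofs of Lemma~\ref{L} and Theorem~\ref{acc} do not use the signs of $l$
or of the speeds. Apply Theorem~\ref{acc} to $(-x,-v,-u)$, with target $-l$,
speed range $[-v_{\max},-v_{\min}]$ and control range $[-u_{\max},-u_{\min}]$.
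\end{IEEEproof}

The last result links the two steps, and nothing above depends on it. Its
hypothesis $v_{\min}>0$ follows from $\rho_t>0$ under the normalization of
\cite{mc18}, where $\rho_t$ is a multiple of $v_{\min}$.

\begin{proposition}\label{two}
Let $\rho_t,\rho_u,v_{\min}>0$. Problem~\ref{P2} has exactly one solution
$(u^*,t_p^*)$, and no other feasible pair satisfies (\ref{law}) with its own
terminal speed and saturation time. Suppose further that Problem~\ref{P1} is
feasible and that $t_p^*\in(a,b)$, where $a,b\in G$ and
$(a,b)\cap G=\emptyset$. Then Problem~\ref{P1} has a solution, and each of its
solutions arrives at time $a$ or $b$.
\end{proposition}

See Appendix~\ref{aP} for the proof.

\section{Numerical Examples}\label{s4}

As a check, we evaluate the formulas on the first four examples of
\cite{mc18}. In SI units, the data are $l=200$, $v_{\min}=2.78$,
$v_{\max}=22.22$, $u_{\min}=-2.9$ and $u_{\max}=2.5$, with
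$\rho_t\approx0.013273$ and $\rho_u\approx9.2798\times10^{-4}$.
Table~\ref{tab} lists the results, where $c$ is the magnitude of the slope of
the ramp.

\begin{table}[ht]
\caption{Optimal ramps for four examples}\label{tab}
\centering
\begin{tabular}{c|c|c|c|c|c}\hline
Arrival & $v_0$ & $c$ & $\tau$ & $t_p$ & $J$\\\hline
free & 10.8869 & 0.3219 & 8.417 & 10.440 & 0.1574\\
free & 18.6182 & 0.3219 & 4.731 & 9.257 & 0.1263\\
fixed & 4.2634 & 0.00138 & 40 & 40 & 0.5310\\
fixed & 21.5791 & 0.08684 & 20 & 20 & 0.2841\\\hline
\end{tabular}
\end{table}

The first two rows satisfy (\ref{law}) with terminal speed $v_{\max}$, so they
are optimal by Proposition~\ref{two}. The last two follow from
Theorems~\ref{acc} and~\ref{dec}, respectively. All four costs agree with
\cite[Table~IV]{mc18}.

\section{Conclusions}\label{s5}

The free terminal time law of Meng and Cassandras follows by moving an optimal
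control toward a ramp and applying (\ref{key}). The fixed terminal time laws
follow from (\ref{key}) and the intermediate value theorem. We have not
rederived the explicit switching times, for which see \cite{mc18} and
\cite{tbm}.

The variation uses only the convexity of the admissible set and the
possibility of cruising past the original arrival time. It would be
interesting to find the analogue of Lemma~\ref{L} under a rear-end safety
constraint, or for several intersections.

\appendices

\section{Proof of Lemma~\ref{L}}\label{aL}

The speed $v_w(S)$ depends continuously on $s$ and equals $v_0$ when $s=0$.
Hence the largest $s$ exists, and either $s=S$ or $v_w=v_{\max}$ on $[s,S]$.
Since $0\le w\le u_{\max}$, the ramp is admissible. If $c>0$, then $v_w$
increases strictly on $[0,s]$, so $s$ is the saturation time.

Wherever $w(t)\ne c(s-t)^+$, we have $u(t)\le u_{\max}=w(t)<c(s-t)^+$.
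Consequently,
\begin{align*}
\langle w,w-u\rangle&\le\int_0^S c(s-t)^+(w-u)\,dt\\
&=c\,[x_w(s)-x_u(s)]\\
&\le c\,[x_w(S)-x_u(S)].
\end{align*}
The equality is (\ref{x}). The last step holds because either $s=S$ or
$v_w=v_{\max}\ge v_u$ on $[s,S]$.

\section{Proof of Proposition~\ref{two}}\label{aP}

\subsection{Existence}

Let $A\subset\mathbb{R}$ be closed and contain a feasible arrival time. We
claim that $J$ attains its minimum over the feasible pairs with $t_p\in A$.
Arrival times lie in $[l/v_{\max},l/v_{\min}]$. A minimizing sequence
therefore has a subsequence whose arrival times converge and whose controls
converge weakly in $L^2[0,l/v_{\min}]$. Weak limits preserve the bounds on
$u$. By (\ref{v}) and (\ref{x}), speeds and positions converge pointwise, and
the positions have the common Lipschitz constant $v_{\max}$. So the limit pair
is feasible. It is a minimizer because the norm is weakly lower
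semicontinuous. Taking $A=\mathbb{R}$ gives a solution of Problem~\ref{P2},
which satisfies (\ref{law}) by Theorem~\ref{free}.

\subsection{Uniqueness}

Consider any feasible pair that satisfies (\ref{law}), with terminal speed
$V$. For $0\le r\le\tau$, its speed at time $\tau-r$ is
\[
\phi_V(r)=V-\int_0^r\min\Big\{u_{\max},\frac{\rho_t\,q}{2\rho_uV}\Big\}\,dq .
\]
This expression decreases strictly in $r\ge0$ and increases strictly in $V$.
Hence $\tau$, the root of $\phi_V(\tau)=v_0$, is a strictly increasing
function of $V$, and so is $x(\tau)=\int_0^\tau\phi_V(r)\,dr$.

Suppose that two such pairs have terminal speeds $V_1<V_2$. The first never
reaches $v_{\max}$, so $\tau_1$ is its arrival time. Then
$l=x_1(\tau_1)<x_2(\tau_2)\le l$, which is impossible. Thus $V$ is unique. It
determines $\tau$ and the control, and hence the arrival time, since the
position increases strictly.

\subsection{Arrival on Red}

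Take $A=\mathbb{R}\setminus(a,b)$, which contains $G$, and consider any
minimizer over $A$. Its terminal speed is at least $v_{\min}>0$. Once this is
known, the proof of Theorem~\ref{free} uses only competitors whose arrival
times tend to that of the minimizer. If this time were interior to $A$, the
minimizer would therefore satisfy (\ref{law}). By uniqueness it would arrive
at $t_p^*\notin A$, a contradiction. So every minimizer over $A$ arrives at
$a$ or $b$. As $a,b\in G\subset A$, these minimizers are exactly the solutions
of Problem~\ref{P1}.

\end{document}
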